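# Well-Posedness for Strategic Inference: A Short Proof Without Riccati Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence theorem of Hu, Ralston, Yang and Zhou for the leader's indefinite Riccati system in their one-dimensional Stackelberg model of strategic inference. The original proof encloses the solution between two matrix barriers and bounds one of them by a scalar Riccati equation. We write the solution as a quotient of solutions of a linear system, and show that the denominator is invertible by one energy identity and the inequalities of Cauchy–Schwarz and Wirtinger. This gives existence and uniqueness under an explicit condition on the horizon and the coefficients that is strictly weaker than the original one. We also verify that, whenever the system is solvable, its feedback law minimizes the leader's Fisher information objective among all square-integrable adapted controls.

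**Key words.** Stackelberg games, indefinite Riccati equations, Fisher information, Wirtinger's inequality

**MSC codes.** 49N10, 91A65, 34A12

## 1. Introduction

Steering a system so that it produces informative data is a basic problem of experimental design for diffusions [5]. In a linear-quadratic model, a reward for information enters the cost with a negative sign. The associated Riccati equation is then indefinite and may blow up, so its solvability requires an argument.

In this paper, we consider this question for the Stackelberg game of Hu, Ralston, Yang and Zhou [6], in which a leader tracks a reference path while maximizing the Fisher information about a follower's hidden parameter. The leader's control is described by a $3\times3$ Riccati equation and a linear equation. The main well-posedness result [6, Theorem 3.4] states that this system has a unique solution when the horizon satisfies an arctangent bound, reproduced as (3.8) below.

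Our proof rests on the origin of the indefinite terms. Taken together, they are just the information reward, a functional of one scalar path, and they can therefore be estimated all at once. The argument has three steps:

- Step 1: **Linearization.** The candidate solution is $VU^{-1}$, where $(U,V)$ solves a linear system.
- Step 2: **Energy identity.** A null vector of $U_\tau$ gives a path that starts from zero at time $\tau$ and whose quadratic cost equals its information reward.
- Step 3: **Scalar estimate.** Under the condition on the horizon, Wirtinger's inequality forces this path to vanish.

**Related Literature.** The closest work is [6], which contains the only earlier proof of the theorem known to us. That proof applies the matrix Riccati comparison theorem [1] twice, once with a Lyapunov equation and once with a second Riccati equation. The second comparison requires a $6\times6$ matrix inequality, checked by diagonal dominance. The existence of the lower barrier is then deduced from a third, scalar equation and a differential inequality [3, 9]. The model, the state augmentation and identity (3.4) below all come from [6]. Related models of information revelation and deception appear in [7, 11].

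Our tools are classical. The linearization is due to Radon [10]. The use of an energy identity to exclude singularities of $U$ is the standard focal point argument of the calculus of variations; see Reid [12] and Kratz [8]. In stochastic control, Sun, Li and Yong [13] relate Riccati solvability to uniform convexity of the cost, and Du [2] gives criteria based on subsolutions. We invoke none of these general theorems. What we add is the scalar estimate for this model and the observation that the hypothesis of [6] suffices for it.

**Main Contributions.** We prove [6, Theorem 3.4] in full, with no comparison theorem, barrier equation or matrix inequality. The proof uses only basic existence and uniqueness for ordinary differential equations (ODEs), Cauchy–Schwarz, and Wirtinger's inequality, whose short proof is included. It works under the strictly weaker hypothesis (3.7).

Two complements are included. The same computation proves the follower's global well-posedness theorem [6, Theorem 2.4]. Also, when the leader's system is solvable, a standard completion of squares [14] extends the optimality statement of [6, Proposition 3.3] to path-dependent controls.

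**Notations.** The horizon $T>0$ is fixed. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ stand for the Lebesgue norms on $[0,T]$. A dot denotes a time derivative, $e_1:=(1,0,0)^\top$, and $\mathbb S^{3\times3}$ is the set of real symmetric $3\times 3$ matrices. The labels $L$ and $F$ mark the data of the leader and of the follower.

Section 2 treats the follower's equations, and Section 3 states the results for the leader. Section 4 concludes. The proofs are in Appendices A and B.

## 2. The Follower's Riccati System

This section introduces the follower's equations, which determine the coefficients of the leader's problem.

Let $A_F,B_F,M\in\mathbb R$ and $Q_F,R_F,\sigma_F>0$, and put $\kappa_F:=2B_F^2/R_F$. The follower observes a continuous path $x^L$ of the leader and tracks $Mx^L$. Its optimal policy is expressed in [6] through the system

$$
\dot a_t=\kappa_Fa_t^2-2A_Fa_t-\frac{Q_F}{2},\qquad
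\dot b_t=(\kappa_Fa_t-A_F)b_t+Q_FMx^L_t,\qquad a_T=b_T=0. \tag{2.1}
$$

The next result is [6, Theorem 2.4], with the sign of $a$ recorded. A direct proof is given in Appendix A.

**Theorem 2.1.** *For every $T>0$, system (2.1) has a unique solution on $[0,T]$. Moreover, $a\ge0$.*

The leader's problem involves the continuous functions

$$
f(t):=A_F-\kappa_Fa_t,\qquad h(t):=Q_Fe^{\int_0^tf(s)\,ds},\qquad k(t):=e^{-2\int_0^tf(s)\,ds}. \tag{2.2}
$$

As in [6], these functions, and the constants built from them, depend on $T$.

## 3. The Leader's Riccati System and Optimal Control

Section 3.1 recalls the leader's problem. Section 3.2 states the main theorem, and Section 3.3 gives its consequence for the optimal control.

### 3.1. Fisher Information Maximization

Let $A_L,B_L,x_0^L\in\mathbb R$, $Q_L,Q_{L,T},R_L,\sigma_L>0$ and $\lambda_L\ge0$, and let $F:[0,T]\to\mathbb R$ be continuous. We abbreviate

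$$
\kappa:=\frac{2B_L^2}{R_L}\ge0,\qquad c:=\frac{\lambda_LB_F^4}{\sigma_F^2R_F^2}\ge0 .
$$

The leader's state is driven by a Brownian motion $W^L$:

$$
dX^L_t=(A_LX^L_t+B_Lu_t)\,dt+\sigma_L\,dW^L_t,\qquad X^L_0=x^L_0. \tag{3.1}
$$

The control $u$ is chosen to minimize

$$
\begin{aligned}
J(u):=\mathbb E\Big[&\int_0^T\Big(\frac{Q_L}{2}(X^L_t-F(t))^2+\frac{R_L}{2}u_t^2\Big)dt+\frac{Q_{L,T}}{2}(X^L_T-F(T))^2\\
&-c\int_0^Tk(t)\Big(\int_t^Th(s)X^L_s\,ds\Big)^2dt\Big].
\end{aligned}\tag{3.2}
$$

This is the objective [6, (3.11)]. The subtracted term, after taking the expectation, is $\lambda_L$ times the Fisher information about $M$.

Following [6], we attach to a continuous path $x$ on $[0,T]$ its *augmented path* $\psi=(x,y,z)^\top$, where

$$
y_t:=-\int_0^th(s)x_s\,ds,\qquad z_t:=\int_0^tk(s)y_s\,ds. \tag{3.3}
$$

Set $\mathcal B:=B_Le_1$, $\mathcal Q(t):=\operatorname{diag}\{Q_L/2,\,-ck(t),\,0\}$, and

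$$
\mathcal A(t):=\begin{bmatrix}A_L&0&0\\-h(t)&0&0\\0&k(t)&0\end{bmatrix},\qquad
G:=\begin{bmatrix}Q_{L,T}/2&0&0\\0&-c\|k\|_1&c\\0&c&0\end{bmatrix}.
$$

We have $\int_t^Thx\,ds=y_t-y_T$ and $\int_0^Tk\,(y_t-y_T)^2dt=\int_0^Tky_t^2\,dt-2y_Tz_T+\|k\|_1y_T^2$. Hence every augmented path satisfies

$$
\psi_T^\top G\psi_T+\int_0^T\psi_t^\top\mathcal Q(t)\psi_t\,dt
=\frac{Q_{L,T}}{2}x_T^2+\frac{Q_L}{2}\|x\|_2^2-c\int_0^Tk(t)\Big(\int_t^Thx\,ds\Big)^2dt. \tag{3.4}
$$

The leader's ODE system [6, (3.15)–(3.16)], with unknowns $L_t\in\mathbb S^{3\times3}$ and $m_t\in\mathbb R^3$, is

$$
\dot L_t+L_t\mathcal A+\mathcal A^\top L_t-\kappa L_te_1e_1^\top L_t+\mathcal Q=0,\qquad L_T=G, \tag{3.5}
$$

$$
\dot m_t+\mathcal A^\top m_t-\kappa L_te_1e_1^\top m_t-Q_LF(t)e_1=0,\qquad m_T=-Q_{L,T}F(T)e_1. \tag{3.6}
$$

### 3.2. Well-Posedness

We measure the size of the information reward by the single constant

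$$
\gamma:=c\int_0^Tk(t)\int_t^Th^2(s)\,ds\,dt .
$$

The following theorem is our main result. Its proof is in Appendix B.

**Theorem 3.1.** *System (3.5)–(3.6) has a unique solution on $[0,T]$ if*

$$
\big(|A_L|+\kappa\big)\Big(|A_L|+\gamma-\frac{Q_L}{2}\Big)<\frac{\pi^2}{4T^2}. \tag{3.7}
$$

*In particular, it has a unique solution on $[0,T]$ if*

$$
T<\frac1{\sqrt{\beta q}}\arctan\Big(\sqrt{\frac q\beta}\,\frac1\eta\Big), \tag{3.8}
$$

*where*

$$
\begin{gathered}
q:=\max\Big\{\Big|\frac{Q_L}2-|A_L|-\|h\|_\infty\Big|,\ (c+1)\|k\|_\infty\Big\},\\
\beta:=\max\big\{\kappa+|A_L|,\ \|h\|_\infty,\ \|k\|_\infty\big\},\qquad
\eta:=\max\Big\{\frac{Q_{L,T}}2,\ c\,(\|k\|_1+1)\Big\}.
\end{gathered}
$$

The second assertion is exactly [6, Theorem 3.4], where $\eta$ and $m_t$ are written $y_0$ and $M_t$.

*Remark 3.2 (Condition (3.7) is strictly weaker).* Take the parameters of [6, Section 4]: $T=1/2$, $A_L=A_F=-1$, $\sigma_F=0.1$, and $B_L=B_F=Q_L=Q_F=Q_{L,T}=R_L=R_F=1$. Then $\kappa=2$ and $c=100\lambda_L$, and $f\le-1$ by Theorem 2.1.

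Here $\beta\ge3$, $q\ge k(T)\ge e>2$ and $\eta\ge1/2$. The right side of (3.8) therefore equals

$$
\int_\eta^\infty\frac{dr}{\beta r^2+q}\le\int_{1/2}^\infty\frac{dr}{3r^2+2}<\frac{\pi}{3\sqrt6}<\frac12 ,
$$

so (3.8) fails for every $\lambda_L\ge0$.

On the other hand, $k(t)h^2(s)\le e^{-2(s-t)}$ for $s\ge t$, which gives $\gamma\le25\lambda_L/e$. Thus (3.7) holds when $3(\frac12+25\lambda_L/e)<\pi^2$, and in particular for $0\le\lambda_L\le0.3$. This estimate does not reach the intensities $\lambda_L\ge0.5$ that are also simulated in [6].

### 3.3. Optimality Among Path-Dependent Controls

Fix any filtration for which $W^L$ is a Brownian motion. We call $u$ *admissible* if it is progressively measurable and $\mathbb E\int_0^Tu_t^2\,dt<\infty$. By Gronwall's inequality, this covers the path-dependent controls of linear growth in [6, (3.9)]. Let $\Psi$ be the augmented path of $X^L$. The next statement, also proved in Appendix B, is not needed for Theorem 3.1.

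**Proposition 3.3.** *Suppose that (3.5)–(3.6) has a solution on $[0,T]$, as it does under (3.7) or (3.8). Then the feedback law*

$$
u^*(t,\psi):=-\frac1{R_L}\mathcal B^\top(2L_t\psi+m_t)
$$

*defines an admissible control. Up to $dt\otimes d\mathbb P$-null sets, this control is the unique minimizer of (3.2) among all admissible controls.*

## 4. Conclusions and Future Work

Estimating the information reward as a whole reduces the existence theorem of [6] to Wirtinger's inequality for one scalar function, and weakens its hypothesis to (3.7). We claim only that (3.7) is sufficient. The proof discards the terminal penalty and bounds a Volterra operator by its Hilbert–Schmidt norm, and either step could be refined. Explicit conditions for vector-valued states are another natural question.

## Appendix A. Proof of Theorem 2.1

Both appendices use two basic facts. A linear ODE with continuous coefficients has a unique solution on all of $[0,T]$ for given terminal data. A Riccati equation with continuous coefficients has at most one, since its right side is locally Lipschitz in the unknown.

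*Proof of Theorem 2.1.* Let the scalar functions $U,V$ solve

$$
\dot U=A_FU-\kappa_FV,\qquad \dot V=-\frac{Q_F}2U-A_FV,\qquad U_T=1,\quad V_T=0 .
$$

Differentiating the product $UV$ and integrating gives

$$
U_tV_t=\int_t^T\Big(\frac{Q_F}2U_s^2+\kappa_FV_s^2\Big)ds>0\qquad\text{for }t<T.
$$

Hence $U$ never vanishes and $a:=V/U$ is nonnegative. By the quotient rule, $a$ solves the first equation of (2.1). The equation for $b$ is then linear. ∎

## Appendix B. Proofs of Theorem 3.1 and Proposition 3.3

We use Wirtinger's inequality in the following form [4, Chapter VII]. If $0\le\tau<T$, $x\in C^1([\tau,T])$ and $x_\tau=0$, then

$$
\frac{\pi^2}{4T^2}\int_\tau^Tx_t^2\,dt\le\int_\tau^T\dot x_t^2\,dt. \tag{B.1}
$$

For its classical proof, take $0<\omega<\pi/(2T)$ and $w_t:=\omega\tan(\omega(T-t))$. Then $\dot x^2-\omega^2x^2=(\dot x-wx)^2+\frac{d}{dt}(wx^2)$. Integrate over $[\tau,T]$, use $x_\tau=w_T=0$, and let $\omega\uparrow\pi/(2T)$.

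*Proof of Theorem 3.1.* Assume (3.7).

**Step 1: Linearization.** Let the $3\times3$ matrices $U,V$ solve the linear system

$$
\dot U=\mathcal AU-\kappa e_1e_1^\top V,\qquad \dot V=-\mathcal QU-\mathcal A^\top V,\qquad U_T=I,\quad V_T=G. \tag{B.2}
$$

It suffices to show that $U_t$ is invertible for every $t\in[0,T]$. Indeed, $L:=VU^{-1}$ then satisfies $L_T=G$ and

$$
\dot L=\dot VU^{-1}-L\dot UU^{-1}=-\mathcal Q-\mathcal A^\top L-L\mathcal A+\kappa Le_1e_1^\top L,
$$

which is (3.5). The solution is unique, and it is symmetric because $L^\top$ solves the same problem. Given $L$, equation (3.6) is linear.

**Step 2: Energy identity.** Suppose that $U_\tau\xi=0$ for some $\tau\in[0,T)$ and $\xi\in\mathbb R^3$. On $[\tau,T]$ put

$$
\psi=(x,y,z)^\top:=U\xi,\qquad \zeta:=V\xi,\qquad p:=e_1^\top\zeta .
$$

By (B.2),

$$
\dot x=A_Lx-\kappa p,\qquad \dot y=-hx,\qquad \dot z=ky,\qquad
\frac d{dt}(\zeta^\top\psi)=-\psi^\top\mathcal Q\psi-\kappa p^2 .
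$$

Since $\psi_\tau=0$, extending $\psi$ by zero to $[0,\tau]$ gives an augmented path in the sense of (3.3). Integrate the last equation over $[\tau,T]$, using $\zeta_T=G\psi_T$, and apply (3.4):

$$
\kappa\int_\tau^Tp^2\,dt+\frac{Q_L}2\|x\|_2^2+\frac{Q_{L,T}}2x_T^2
=c\int_0^Tk(t)\Big(\int_t^Thx\,ds\Big)^2dt\le\gamma\|x\|_2^2. \tag{B.3}
$$

The inequality is Cauchy–Schwarz for the inner integral.

**Step 3: Scalar estimate.** By Cauchy–Schwarz again,

$$
\dot x^2=(A_Lx-\kappa p)^2\le(|A_L|+\kappa)(|A_L|x^2+\kappa p^2).
$$

Combining this with (B.1) and (B.3), we obtain

$$
\frac{\pi^2}{4T^2}\|x\|_2^2\le\int_\tau^T\dot x^2\,dt\le\big(|A_L|+\kappa\big)\Big(|A_L|+\gamma-\frac{Q_L}2\Big)\|x\|_2^2 .
$$

By (3.7), $x\equiv0$. Then $y\equiv z\equiv0$ by (3.3), so $\xi=\psi_T=0$. Hence $U_\tau$ is invertible, which proves the first assertion.

For the second assertion, we check that (3.8) implies (3.7). Since $\arctan r\le\min\{r,\pi/2\}$ for $r>0$, condition (3.8) gives $T\beta\eta<1$ and $\beta q<\pi^2/(4T^2)$. The first of these bounds yields

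$$
\gamma\le c\|k\|_1\,T\|h\|_\infty^2\le\eta\,T\beta\,\|h\|_\infty\le\|h\|_\infty ,
$$

so $|A_L|+\gamma-Q_L/2\le q$. As $0\le|A_L|+\kappa\le\beta$, the left side of (3.7) is at most $\beta q<\pi^2/(4T^2)$. ∎

*Proof of Proposition 3.3.* For admissible $u$, we have $d\Psi_t=(\mathcal A\Psi_t+\mathcal Bu_t)\,dt+\sigma_Le_1\,dW^L_t$ and $\mathbb E\sup_{t\le T}|\Psi_t|^2<\infty$. Put

$$
v(t,\psi):=\psi^\top L_t\psi+m_t^\top\psi,\qquad
\ell_t:=\Psi_t^\top\mathcal Q\Psi_t-Q_LF(t)X^L_t+\frac{R_L}2u_t^2 .
$$

By (3.4), $J(u)$ equals $\mathbb E[v(T,\Psi_T)+\int_0^T\ell_t\,dt]$ plus a constant independent of $u$. Itô's formula and (3.5)–(3.6) give

$$
\begin{aligned}
dv(t,\Psi_t)+\ell_t\,dt={}&\Big(\frac{R_L}2\big(u_t-u^*(t,\Psi_t)\big)^2+\sigma_L^2e_1^\top L_te_1-\frac{(\mathcal B^\top m_t)^2}{2R_L}\Big)dt\\
&+\sigma_Le_1^\top(2L_t\Psi_t+m_t)\,dW^L_t .
\end{aligned}
$$

The stochastic integral has mean zero by the moment bound. Therefore

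$$
J(u)=J^*+\frac{R_L}2\,\mathbb E\int_0^T\big(u_t-u^*(t,\Psi_t)\big)^2dt ,
$$

where $J^*$ depends only on the model data. The closed-loop equation obtained by setting $u_t=u^*(t,\Psi_t)$ is affine with continuous coefficients, so it has a unique strong solution, which is square integrable. The resulting control is admissible, and up to null sets it is the only one for which the last integral vanishes. ∎
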